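# Approximate subgradients in accelerated methods: which errors accumulate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Accelerated methods tolerate gradient errors that are small in norm, but they accumulate the errors of $\delta$-subgradients. In his study of estimate sequences, Baes suggested imposing both conditions, with separate tolerances $\delta$ and $\sigma$. We determine the minimax error for this oracle up to constant factors, and for its extension to methods of every order $m$. For gradient methods, in the range where both tolerances matter, it is $LD^2/N^2+\delta+(L\delta\sigma^2)^{1/4}D/\sqrt N$.

These two-parameter oracles govern a much larger class. Suppose that the subgradient inequality may fail by $\omega(r)$ at distance $r$, for an arbitrary concave modulus $\omega$. We determine the minimax error up to a factor $N^{o(1)}$. At every order, full acceleration persists down to an accuracy given by the $2/3$-Hölder constant of a truncation of $\omega$. Below that accuracy, the best rate is $N^{-1/2}$. Our methods are deterministic and use no function values. Our lower bounds hold for randomized methods with exact function values.

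## 1 Introduction

Nesterov's accelerated gradient method [Nes83] minimizes a convex function with an $L$-Lipschitz gradient, on a set of diameter $D$, with error $\mathcal O(LD^2/N^2)$ after $N$ steps. Baes [Bae09] used estimate sequences to accelerate methods of any order $m$, and studied their sensitivity to inexact data. With exact data, the optimal rate is now known to be $N^{-(3m+1)/2}$ [MS13, ASS19, KG22, CHJ+22].

With inexact gradients, there are two classical theories. If the oracle returns a vector $g$ with
$$\|g-f'(y)\|\le\sigma, \tag{1}$$
the error grows only by $\mathcal O(\sigma D)$ [d'A08, Bae09]. Suppose instead that $g$ is a $\delta$-subgradient:
$$f(u)\ge f(y)+\langle g,u-y\rangle-\delta\quad\text{for all }u. \tag{2}$$
Then the accelerated method loses $N\delta$. Devolder, Glineur, and Nesterov [DGN14] showed that such an accumulation is unavoidable, by disguising nonsmooth functions as smooth ones. Their intermediate methods [DGN13] reach the resulting limit $LD^2/N^2+\delta+\sqrt{L\delta}\,D/\sqrt N$.

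Baes requires both properties of his approximate subgradients, and observes in Section 5.2 of [Bae09] that the two tolerances could be kept separate. To our knowledge, no method has been shown to gain anything from their conjunction, and no lower bound exploits it.

Several later papers treat neighboring questions. Nabou, Glineur, and Necoara [NGN25] allow an error $\delta\|u-y\|^q$ in the *upper* model of $f$, and find no accumulation for $q>2/3$. Their convex analysis uses exact lower estimates, whereas our subject is the error in the lower estimates. Kerger et al. [KMJB24] make arbitrary algorithms robust, at the price of an error linear in $N$. Second- and higher-order methods with errors measured in norm are studied in [AKG+24, CLL+26].

We first settle the two-tolerance question. If $\delta\le\sigma D$ and $\sigma^2\le L\delta$, the minimax error under (1) and (2) has the order
$$\frac{LD^2}{N^2}+\delta+\frac{(L\delta\sigma^2)^{1/4}D}{\sqrt N}. \tag{3}$$
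Thus an accuracy $\epsilon$ can be reached at the accelerated rate if and only if $\delta\sigma^2D^2=\mathcal O(\epsilon^3)$. For example, take $L=D=1$, $\sigma=\epsilon^{3/4}$, and $\delta$ a small multiple of $\epsilon$. The known methods guarantee accuracy $\epsilon$ after $\epsilon^{-1}$ calls, and the known lower-bound arguments give $\epsilon^{-1/2}$. By (3), the complexity is $\epsilon^{-3/4}$.

The lower bound requires a new mechanism. Suppose that all answers satisfying (1) were exact subgradients of a single convex function within $\delta$ of $f$, as in the nonsmooth disguise. Lan's method [Lan12] would then attain $LD^2/N^2+\delta+\sigma D/\sqrt N$, which can be polynomially smaller than (3). The additional loss comes from the inconsistency of the answers.

We then replace the tolerances by an arbitrary modulus, and the gradient by a model of any order. One formula, given in Theorem 2.1, describes the minimax error in all these cases. In this generality our upper and lower bounds differ by a factor $e^{\mathcal O(\sqrt{\ln N})}$.

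Section 2 states the results. Section 3 proves the recursive inequality from which all our methods are built, and Section 4 solves the recursion. Section 5 contains the lower bound, and Section 6 an application to smoothing. Two auxiliary lemmas are proved in the Appendix.

## 2 Oracles with an error modulus

Let $Q\subset\mathbb R^n$ be compact and convex, with Euclidean diameter at most $D$. Let $f:Q\to\mathbb R$ be convex, with infimum $f^*$. The letters $c,C$ denote positive constants that depend only on the order $m\ge1$. We count oracle calls only; auxiliary problems that do not involve $f$ are solved exactly.

A *modulus* is a nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ for which $\omega(r)/r$ is nonincreasing. Every nonnegative, nondecreasing, concave function qualifies.

**Definition 2.1** *An $(\omega,M)$-oracle of order $m$ returns, at each $y\in Q$, a polynomial $P_y$ of degree at most $m$ with $P_y(0)=0$. With $g_y:=P_y'(0)$, it satisfies for all $u\in Q$:*
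$$f(u)\ge f(y)+\langle g_y,u-y\rangle-\omega(\|u-y\|), \tag{4}$$
$$|f(u)-f(y)-P_y(u-y)|\le\omega(\|u-y\|)+M\|u-y\|^{m+1}. \tag{5}$$

This definition covers the following cases.

- The oracle of [DGN14] has $m=1$, $\omega\equiv\delta$, and $M=L/2$.
- For an $L$-smooth function, (1) gives $\omega(r)=\sigma r$ and $M=L/2$.
- Suppose that (1) and (2) hold with $\sigma^2\le2L\delta$. This is no restriction when smoothness and (2) hold on all of $\mathbb R^n$, as they imply $\|g-f'(y)\|^2\le 2L\delta$. Since $\sigma r\le\delta+Lr^2/2$, we can take $M=L$ and
$$\omega(r)=\min\{\delta,\sigma r\}. \tag{6}$$
- Let $f^{(m)}$ be $M$-Lipschitz, and let (1) and (2) hold with $\sigma^{m+1}\le M\delta^m$. Suppose that the $j$-th differential is known within $\sigma(M/\sigma)^{(j-1)/m}$. This is the accuracy of directional finite differences of the approximate gradients. At distance $r$, each differential contributes an error of at most $\sigma r+Mr^{m+1}$, and $\sigma r\le\min\{\delta,\sigma r\}+Mr^{m+1}$. The approximate Taylor polynomial is thus a $(C\omega,CM)$-oracle for the modulus (6).

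Define
$$E_0(N):=\frac{MD^{m+1}}{N^{(3m+1)/2}},\qquad \Omega:=\sup_{0<r\le D}\Big(\frac Dr\Big)^{2/3}\min\{\omega(r),Mr^{m+1}\},$$
$$\mathcal E(N):=E_0(N)+\omega(D)+E_0(N)^{\frac1{3m+1}}\,\Omega^{\frac{3m}{3m+1}}. \tag{7}$$
The first term is the optimal error with exact data, and the second is an error floor. The third is proportional to $N^{-1/2}$, and exceeds the first exactly when $E_0(N)<\Omega$.

**Theorem 2.1** *Fix $M,D>0$, a modulus $\omega$, and integers $m,N\ge1$.*

1. *Let $Q$ be a ball of diameter $D$ in a sufficiently large dimension. Consider any randomized method that makes $N$ calls in $Q$, also receives the exact values of $f$ at these points, and returns $\hat x\in Q$. There are a convex $f\in C^{m+1}(\mathbb R^n)$ with $\|f^{(m+1)}\|\le M$, and an $(\omega,M)$-oracle with $\|g_y-f'(y)\|\le\sup_{r>0}\omega(r)/r$, such that*
$$f(\hat x)-f^*\ge c\,\mathcal E(N)\quad\text{with probability at least }1/2.$$
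2. *For every $Q$, there is a deterministic method that uses no function values and guarantees $f(\hat x)-f^*\le C\,\mathcal E(N)$ for every $f$ and every $(\omega,M)$-oracle. It makes at most $CNe^{C\sqrt{\ln N}}$ calls.*
3. *For the modulus (6), with $\delta>0$ and $0\le\sigma\le\infty$, the same guarantee is attained with $CN$ calls.*

Replacing $N$ by $N/t$, with $t\ge1$, increases $\mathcal E$ by a factor of at most $t^{(3m+1)/2}$. Moreover, two calls already give the error $C\mathcal E(1)$, by Lemma 3.1. Hence, for $N\ge2$, the theorem determines the dimension-independent minimax error up to $N^{o(1)}$ in general, and up to constants for (6).

**Corollary 2.2** *Let $\omega$ be given by (6), with $\delta\le\sigma D$ and $\sigma^{m+1}\le M\delta^m$. The minimax error after $N\ge2$ calls has the order*
$$\frac{MD^{m+1}}{N^{(3m+1)/2}}+\delta+\frac{(M\delta^m\sigma^{2m})^{1/(3m+1)}D}{\sqrt N}.$$
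*In particular, (3) is the order of the minimax error for $L$-smooth functions when (1) and (2) hold on $Q$.*

**Proof**
The supremum defining $\Omega$ is attained at $r=\delta/\sigma$, so $\Omega=(\delta\sigma^2D^2)^{1/3}$. For $m=1$ and $M=L$, the instances of part 1 are $L$-smooth and satisfy (1) and (2). ■

Consider also the moduli $\omega(r)=\delta(r/D)^q$, with $0\le q\le1$ and $0<\delta\le MD^{m+1}$. The usual estimate sequence argument gives an error term $N\omega(D/N)=\delta N^{1-q}$, which grows polynomially for every $q<1$. Theorem 2.1 places the true threshold at $2/3$. For $q\ge2/3$ we have $\Omega=\delta$, so $\mathcal E(N)$ has the order $E_0(N)+\delta$. For $q<2/3$, acceleration stops at the larger accuracy
$$\Omega=\delta\,(MD^{m+1}/\delta)^{(2/3-q)/(m+1-q)}.$$

## 3 An estimate sequence on nested sets

Multiplying $\omega$ and $M$ by the same number multiplies $\mathcal E(N)$ by that number. In this section and the next, we may therefore assume that we have a $(c_0\omega,c_0M)$-oracle, where $c_0:=1/(32m^2)$.

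A call at $z$ defines the *linearization* $u\mapsto f(z)+\langle g_z,u-z\rangle$. Our methods use only its slope. We work with the following variant of the accuracy certificates of [NOR10].

**Definition 3.1** *Let $S\subseteq Q$ be nonempty, compact, and convex. A $\Delta$-certificate on $S$ consists of a point $x\in S$ and a convex combination $\ell$ of linearizations at points of $S$, such that*
$$f(x)\le\ell(u)+\Delta\quad\text{for all }u\in S.$$

By (4), a $\Delta$-certificate on $Q$ gives
$$f(x)-f^*\le\Delta+\omega(D). \tag{8}$$
For $0<R\le D$ and $\Delta>0$, let $\operatorname{cost}(R,\Delta)$ be the least number of calls with which a deterministic procedure can always find a $\Delta$-certificate on any given $S$ of diameter at most $R$.

**Lemma 3.1** *If $\max\{\omega(R),MR^{m+1}\}\le4\Delta$, then $\operatorname{cost}(R,\Delta)\le2$.*

**Proof**
Call the oracle at any $y\in S$, and then at a minimizer $x$ of $P_y(\cdot-y)$ on $S$. Fix $u\in S$ and consider the polynomial
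$$q(t):=f(x)+P_x(t(u-x))-f(y)-P_y(x-y+t(u-x)).$$
Applying (5) twice at the point $x+t(u-x)\in S$ gives $|q(t)|\le16c_0\Delta$ on $[0,1]$. Markov's inequality for polynomials of degree at most $m$ states that $|q'(0)|\le2m^2\max_{[0,1]}|q|$. Hence $|q'(0)|\le\Delta$. Finally,
$$\langle g_x,u-x\rangle=q'(0)+\langle P_y'(x-y),u-x\rangle\ge-\Delta$$
by the optimality of $x$. Thus $x$ and its linearization form a $\Delta$-certificate. ■

The next algorithm halves the gap of a certificate by using certificates on smaller sets. Its ingredients come from earlier work: contraction of the feasible set [DN23], minimization over balls [CJJ+20], and damping of long steps [CHJ+22]. As in [DGN13], the amount of momentum and the number of steps are separate parameters. What matters here is that its input and output have the same form, so that it can call itself.

**Algorithm 3.1**

**Assumptions:** *$S$ has diameter at most $R$; $(x_0,\ell_0)$ is a $2\Delta$-certificate on $S$; $K,T$ are real numbers with $1\le K\le T$.*

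Set $v_0:=x_0$, $\alpha:=1/K$, $\rho:=R/(2\sqrt T)$, and $\beta:=\Delta/(4R^2)$.

**For** $k=0,\dots,\lceil20T\rceil-1$:

1. Set $S_k:=(1-\alpha)x_k+\alpha\{u\in S:\|u-v_k\|\le\rho\}$.
2. Find an $(\alpha\Delta/4)$-certificate $(\tilde x_k,\tilde\ell_k)$ on $S_k$.
3. Let $v(\tau):=\arg\min_{u\in S}\{\tau\alpha\tilde\ell_k(u)+\beta\|u-v_k\|^2\}$. If $\|v(1)-v_k\|\le\rho$, set $\tau_k:=1$. Otherwise, choose $\tau_k\in(0,1)$ with $\|v(\tau_k)-v_k\|=\rho$.
4. Set $v_{k+1}:=v(\tau_k)$ and $x_{k+1}:=(1-\tau_k)x_k+\tau_k\tilde x_k$.
5. Set $\ell_{k+1}:=(1-\tau_k\alpha)\ell_k+\tau_k\alpha\tilde\ell_k$.

**End** ■

Step 3 is well defined because $v(\cdot)$ is continuous and $v(0)=v_k$.

**Lemma 3.2** *If $1\le K\le T$ and $K\omega(R/K)\le\Delta$, then*
$$\operatorname{cost}(R,\Delta)\le\operatorname{cost}(R,2\Delta)+21\,T\,\operatorname{cost}\Big(\frac R{K\sqrt T},\frac\Delta{4K}\Big). \tag{9}$$

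**Proof**
Each $S_k$ is contained in $S$ and has diameter at most $R/(K\sqrt T)$. It suffices to show that the last pair $(x_k,\ell_k)$ is a $\Delta$-certificate. Set
$$\Phi_k:=\max_{u\in S}\big\{f(x_k)-\ell_k(u)+\beta\|u-v_k\|^2\big\}-\frac{3\Delta}4.$$
We have $\Phi_0\le3\Delta/2$, and we must reach $\Phi_k\le\Delta/4$.

Every point of $S_k$ lies within $R/K$ of $x_k$. By (4),
$$\tilde\ell_k(x_k)\le f(x_k)+c_0\omega(R/K)\le f(x_k)+\alpha\Delta/4.$$
Testing the inner certificate at $(1-\alpha)x_k+\alpha v_{k+1}\in S_k$ therefore gives
$$f(\tilde x_k)\le(1-\alpha)f(x_k)+\alpha\tilde\ell_k(v_{k+1})+\alpha\Delta/2.$$
Write $a:=\tau_k\alpha$. By the convexity of $f$,
$$f(x_{k+1})\le(1-a)f(x_k)+a\tilde\ell_k(v_{k+1})+a\Delta/2.$$
The optimality of $v_{k+1}$ yields, for every $u\in S$,
$$a\tilde\ell_k(v_{k+1})+\beta\|u-v_{k+1}\|^2\le a\tilde\ell_k(u)+\beta\|u-v_k\|^2-\beta\|v_{k+1}-v_k\|^2.$$
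We add the last two inequalities, subtract $\ell_{k+1}(u)$, and use $a\beta\|u-v_k\|^2\le a\Delta/4$. This gives
$$\Phi_{k+1}\le(1-a)\Phi_k-\beta\|v_{k+1}-v_k\|^2.$$
Once $\Phi_k\le\Delta/4$, this bound persists. Until then, a step with $\tau_k=1$ decreases $\Phi_k$ by at least $\Delta/(4K)$. Any other step decreases it by at least $\beta\rho^2=\Delta/(16T)$. Since $K\le T$, $\lceil20T\rceil$ steps suffice. ■

## 4 Two levels and beyond

### 4.1 One level

Let $\kappa:=2/(3m+1)$, fix a parameter $\Gamma>0$, and write
$$\nu(R,\Delta):=\Big(\frac{MR^{m+1}}\Delta\Big)^\kappa,\qquad W(R,\Delta):=\max\Big\{\nu(R,\Delta),\Big(\frac{\Gamma R}\Delta\Big)^2\Big\}.$$
A pair $(\delta,G)$ of nonnegative numbers is a *majorant* if $\omega(r)\le\max\{\delta,Gr\}$ for $0<r\le D$. We say that this majorant has *overhead* $A\ge1$ if
$$\operatorname{cost}(R,\Delta)\le2+A\,W(R,\Delta)\quad\text{whenever }\Delta\ge\max\{\delta,GR\}.$$

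The next two proofs share a reduction. Fix a majorant, and let $\Delta\ge\max\{\delta,GR\}$. If $\nu(R,\Delta)\le1$, two calls suffice by Lemma 3.1. Otherwise, set
$$K:=\min\{\Delta/\delta,\ \nu(R,\Delta)\}\ge1, \tag{10}$$
with $\Delta/0=\infty$. Then $K\omega(R/K)\le\max\{K\delta,GR\}\le\Delta$, so (9) holds for every $T\ge K$.

Suppose that $T$ can always be chosen so that the last term of (9) is at most $A\,W(R,\Delta)$. We apply (9) to $\Delta,2\Delta,4\Delta,\dots$ until $\nu\le1$. Since $W(R,2\Delta)\le2^{-\kappa}W(R,\Delta)$, the majorant then has overhead $A/(1-2^{-\kappa})$.

Below, $\nu$ and $W$ without arguments are evaluated at $(R,\Delta)$. The inner problem has the parameters
$$r:=R/(K\sqrt T),\qquad\eta:=\Delta/(4K).$$

**Proposition 4.1** *A majorant $(\delta,G)$ with $M\delta^m\le\Gamma^{m+1}$ has overhead $C$.*

**Proof**
Take $T:=W\ge K$. We claim that $K^mT^{(m+1)/2}\ge MR^{m+1}/\Delta$. If $K=\nu$, this follows from $T\ge\nu$. If $K=\Delta/\delta$, the left-hand side is at least $\Gamma^{m+1}R^{m+1}/(\delta^m\Delta)$, and the hypothesis applies.

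The claim means that $Mr^{m+1}\le4\eta$. Also, $\omega(r)\le\omega(R/K)\le4\eta$. By Lemma 3.1, the last term of (9) is at most $42W$. ■

### 4.2 Adding a level

In the next proposition, the outer method pays for the constant part $\delta$ of one majorant. The inner method pays for the slope $G'$ of another. The two are linked through the product $\delta G'^2$.

**Proposition 4.2** *Let the majorant $(\delta',G')$ have overhead $A$. Let $(\delta,G)$ be a majorant such that*
$$\delta\ge4\delta',\qquad G'\le\Gamma,\qquad M(\delta G'^2)^m\le\Gamma^{3m+1}.$$
*Then $(\delta,G)$ has overhead $CA$.*

**Proof**
Take $T:=\max\{K,(4G'R/\Delta)^2\}$, so that $T\le16W$. We have $\eta\ge\delta/4\ge\delta'$ and $\eta\ge G'r$. Hence $\operatorname{cost}(r,\eta)\le2+A\,W(r,\eta)$. Since $1-(m+1)\kappa/2=m\kappa$, direct substitution gives
$$T\Big(\frac{\Gamma r}\eta\Big)^2=16\Big(\frac{\Gamma R}\Delta\Big)^2,\qquad T\,\nu(r,\eta)=4^\kappa\,\nu\,\Big(\frac TK\Big)^{m\kappa}.$$
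We check that $\nu(T/K)^{m\kappa}\le16W$. This is clear if $T=K$. If $K=\nu$, the expression is at most $T$, because $m\kappa<1$. In the remaining case, $T/K=16\delta G'^2R^2/\Delta^3$, and
$$\nu\Big(\frac TK\Big)^{m\kappa}=16^{m\kappa}\big(M(\delta G'^2)^m\big)^\kappa\,\frac{R^2}{\Delta^2}\le16\Big(\frac{\Gamma R}\Delta\Big)^2.$$
As $4^\kappa\le2$, we obtain $T\,W(r,\eta)\le32W$. The last term of (9) is thus at most $21(32+32A)W$. ■

### 4.3 The upper bounds

Set $\Delta:=\mathcal E(N)$. By (8), it suffices to find a $\Delta$-certificate on $Q$. If $\Delta\ge MD^{m+1}$, Lemma 3.1 provides one. We therefore assume that $\omega(D)\le\Delta<MD^{m+1}$, and define
$$\Gamma_0:=\frac{\Delta\sqrt N}D,\qquad\delta_0:=\Big(\frac{\Gamma_0^{m+1}}M\Big)^{1/m},\qquad H:=(\delta_0\Gamma_0^2)^{1/3}.$$
Then $MH^{3m}=\Gamma_0^{3m+1}$. From $\Delta\ge E_0(N)$ we get
$$\nu(D,\Delta)\le N,\qquad\delta_0\ge\Delta/N. \tag{11}$$
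Since $\Delta$ is at least the third term of (7), we also have $H\ge\Omega D^{-2/3}$.

We claim that
$$\omega(r)\le\max\{\delta_0,Hr^{2/3}\}\quad\text{for }0<r\le D. \tag{12}$$
The functions $Mr^{m+1}$ and $Hr^{2/3}$ cross at $r_0:=\delta_0/\Gamma_0$, where both equal $\delta_0$. If $r_0\ge D$, then $\omega(D)<MD^{m+1}\le\delta_0$. Otherwise, the definition of $\Omega$ gives $\omega(r)\le Hr^{2/3}$ on $(r_0,D]$, and monotonicity gives $\omega\le\delta_0$ on $(0,r_0]$. This proves (12).

**Proof of Theorem 2.1, part 3**
Take $\Gamma:=\Gamma_0$, so that $W(D,\Delta)=N$. If $\sigma D\le\delta$, then $\Delta\ge\sigma D$, and we apply Proposition 4.1 to the majorant $(0,\sigma)$.

Otherwise $\Delta\ge\delta$, and it suffices to show that the majorant $(\delta,0)$ has overhead $C$. If $\delta\le\delta_0$, this follows from Proposition 4.1. If $\delta>\delta_0$, then (12) forces $\sigma<\infty$. Evaluating (12) at $r=\delta/\sigma$ gives $\delta\sigma^2\le H^3=\delta_0\Gamma^2$. Consequently,
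$$\sigma\le\Gamma,\qquad M(\delta\sigma^2)^m\le\Gamma^{3m+1}.$$
The majorant $(0,\sigma)$ has overhead $C$ by Proposition 4.1. Proposition 4.2 transfers this property to $(\delta,0)$. ■

**Proof of Theorem 2.1, part 2**
Let $\Theta:=4e^{\sqrt{\ln N}}$ and $\Gamma:=4\Theta\Gamma_0$, so that $W(D,\Delta)=16\Theta^2N$. We bound the overhead of the majorant $(\Delta,0)$. If $\Delta<4\delta_0$, Proposition 4.1 applies directly.

Otherwise, set $\delta_j:=\Theta^j\delta_0$ and $G_j:=\Theta^{-j/2}\Gamma_0$. Since $Hr^{2/3}=\delta_j^{1/3}(G_jr)^{2/3}$, each pair $(\delta_j,G_j)$ is a majorant by (12). Let $J$ be the largest index with $4\delta_J\le\Delta$. By (11), $J\le\ln N/\ln\Theta\le\sqrt{\ln N}$. Consider the list
$$(\delta_0,G_0),\ \dots,\ (\delta_J,G_J),\ (\Delta,0).$$
Proposition 4.1 applies to its first member. Proposition 4.2 applies to every two consecutive members, because the relevant product $\delta G'^2$ is at most $4\Theta H^3$. Therefore
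$$\operatorname{cost}(D,\Delta)\le2+16\,C^{J+2}\Theta^2N,$$
which has the required form. ■

**Remark 4.1** *For $\omega(r)=ar^q$ with $0<q<1$ and $q\ne2/3$, the factor $e^{C\sqrt{\ln N}}$ can be replaced by a power of $\ln(3N)$ that depends on $m$ and $q$.*

Indeed, take $\Gamma:=16\Gamma_0$. If $\omega(D)\le\delta_0$, apply Proposition 4.1 to $(\omega(D),0)$. Otherwise, use the majorants $(\delta,G(\delta))$ with $G(\delta):=a^{1/q}\delta^{1-1/q}$. By (12) and continuity, $\delta G(\delta)^2\le H^3$ on $[\delta_0,\omega(D)]$. Iterate $\delta_{j+1}:=4H^3/G(\delta_j)^2$ as long as the values stay in this interval. Then finish with the majorant $(4\omega(D),0)$, which gives a $4\Delta$-certificate. The numbers $\ln(\delta_{j+1}/\delta_j)$ lie in $[\ln4,\ln N]$ and form a geometric progression with ratio $2/q-2\ne1$. There are thus only $\mathcal O(1+\ln\ln(3N))$ levels. ■

## 5 A lower bound from inconsistent answers

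We return to the normalization of Definition 2.1. Let $Q$ be the ball of radius $R:=D/2$ centered at the origin. Shifted maxima of affine functions go back to [NY83]. Their combination with random frames and smoothing is also standard [WS16, GKNS21]. Our construction uses two kinds of affine pieces, with very different slopes, and the oracle misreports only the gentle ones.

### 5.1 Floors and walls

Fix integers $T,B\ge1$ and numbers $s,\gamma>0$. Take $d:=T(B+1)$ orthonormal vectors $e_{i,b}$, for $1\le i\le T$ and $0\le b\le B$, in lexicographic order. Define the *floors* and the *walls*
$$p_{i,0}(x):=-s\langle e_{i,0},x\rangle,$$
$$p_{i,b}(x):=s\langle e_{i,0},x\rangle-s\sqrt B\,\langle e_{i,b},x\rangle-4b\gamma\qquad(1\le b\le B).$$
The objective is their smoothed maximum
$$f(x):=F(p(x)),\qquad F(z):=\mathbb E\max_a(z_a+\gamma\xi_a),$$
where $\xi\in[-1,1]^d$ is the random vector of Lemma 8.1.

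The oracle will replace the slopes of undiscovered floors by the slope of the current floor. The resulting error is small in norm. It is also small in value, as long as the current floor is not much lower than the others. A method can lower that floor by moving along $e_{i,0}$. This move raises the $B$ walls of the same block, which then hide the later floors until all of these walls have been found.

Let $Z$ be the linear part of $p$. For $h$ with coordinates $h_{i,b}$ in the frame,
$$\|Zh\|^2\le s^2\sum_i\Big((1+2B)h_{i,0}^2+2B\sum_{b\ge1}h_{i,b}^2\Big).$$
Thus $\|Z\|\le G:=2s\sqrt B$. With $\varrho:=\gamma/(\pi mG)$, Lemma 8.1 gives
$$\|f^{(m+1)}\|\le\Lambda:=\frac G{\varrho^m}=2^{m+1}(\pi m)^m\,\frac{s^{m+1}B^{(3m+1)/2}}{\gamma^m}. \tag{13}$$

For $1\le k\le d$, call a point $y$ *$k$-blind* if $s\sqrt B\,|\langle e,y\rangle|\le\gamma/4$ for the $k$-th frame vector $e$ and for all later ones.

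**Lemma 5.1** *Every $d$-blind point $y$ satisfies $f(y)-f^*\ge sR/\sqrt{5T}-4B\gamma$.*

**Proof**
Let $t:=R/\sqrt{5T}$. The point with coordinate $t$ along each $e_{i,0}$ and $2t/\sqrt B$ along every other frame vector has norm $R$. All pieces are at most $-st$ there, so $f^*\le-st+\gamma$. On the other hand,
$$f(y)\ge\tfrac12\big(p_{T,0}(y)+p_{T,B}(y)\big)\ge-2B\gamma-\gamma/8.$$
Subtracting gives the result. ■

### 5.2 The oracle

**Lemma 5.2** *Let $y$ be $k$-blind. From $p(y)$ and the first $k$ frame vectors, one can compute a polynomial $P_y$ of degree at most $m$, with $P_y(0)=0$ and $g:=P_y'(0)$, such that for all $h\in\mathbb R^n$:*
$$\|g-f'(y)\|\le2s, \tag{14}$$
$$f(y+h)\ge f(y)+\langle g,h\rangle-8B\gamma, \tag{15}$$
$$|f(y+h)-f(y)-P_y(h)|\le4s\|h\|+3\Lambda\|h\|^{m+1}. \tag{16}$$
*If $T=1$, then $P_y$ is the exact Taylor polynomial of $f(y+\cdot)-f(y)$.*

**Proof**
Let $(i,b)$ be the $k$-th index. We call the first $k$ pieces *early* and the others *late*.

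At $y$, every late wall lies more than $3\gamma$ below another piece. For a late wall in block $i$ with $b\ge1$, compare with $p_{i,b}$. For any other late wall, compare with the floor of its own block. Hence, near $p(y)$, the function $F$ does not depend on the coordinates of the late walls.

Let $Z_1$ keep the early rows of $Z$, and let $Z_2$ keep the rows of the late floors, all other rows being set to zero. Then $\|Z_1\|\le G$, $\|Z_1+Z_2\|\le G$, $\|Z_2\|\le s$, and
$$f^{(j)}(y)[h]^j=F^{(j)}(p(y))[(Z_1+Z_2)h]^j.$$
Let $a$ be the random index that maximizes $p_a(y)+\gamma\xi_a$, so that $f'(y)=\mathbb E\,p_a'$. Put $\bar a:=a$ if $a$ is early, and $\bar a:=(i,0)$ if $a$ is a late floor. Define
$$g:=\mathbb E\,p_{\bar a}',\qquad P_y(h):=\langle g,h\rangle+\sum_{j=2}^m\frac1{j!}F^{(j)}(p(y))[Z_1h]^j.$$
These formulas use only the permitted information. If $T=1$, there is no late floor and the answer is exact. Inequality (14) holds because the slope of every floor has norm $s$.

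To prove (15), suppose that $a$ is a late floor. Then $p_a(y)\le\gamma/4$, and the maximality of $a$ gives $p_{i,B}(y)\le9\gamma/4$. The vector $e_{i,B}$ is the $k$-th one or a later one, so
$$p_{i,B}(y)\ge-p_{i,0}(y)-\gamma/4-4B\gamma.$$
It follows that $p_a(y)-p_{\bar a}(y)\le(4B+3)\gamma$. This is also true when $a$ is early. Since $\mathbb E\,p_a(y)\ge f(y)-\gamma$, we get
$$f(y+h)\ge\mathbb E\,p_{\bar a}(y+h)\ge f(y)-(4B+4)\gamma+\langle g,h\rangle,$$
which implies (15).

For (16), write $t:=\|h\|$. Replacing the $j$ arguments one at a time, and using Lemma 8.1, we obtain
$$\big|f^{(j)}(y)[h]^j-F^{(j)}(p(y))[Z_1h]^j\big|\le j\,st\,(t/\varrho)^{j-1}.$$
By Taylor's formula, the left-hand side of (16) is therefore at most
$$\Lambda t^{m+1}+2st+st\sum_{j=2}^m\frac{(t/\varrho)^{j-1}}{(j-1)!}\le\Lambda t^{m+1}+2st+2st\big(1+(t/\varrho)^m\big).$$
Finally, $s/\varrho^m\le\Lambda$. ■

At a point $y$, our oracle applies Lemma 5.2 with the least $k$ for which $y$ is $k$-blind. If there is no such $k$, it returns the exact Taylor polynomial. Its answer is thus a fixed function of the query point.

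**Lemma 5.3** *Let $d\ge N+1$, and let $n$ be sufficiently large. For every randomized method making $N$ calls, there is a frame for which the output is $d$-blind with probability at least $1/2$.*

**Proof**
Fix the random choices of the method and draw the frame uniformly. Regard the output as query number $N+1$. Consider the game of Lemma 8.2, which after the query $y_k$ reveals the $k$-th frame vector and the inner products of $y_k$ with all frame vectors.

As long as each $y_k$ is $k$-blind, this information determines both $P_{y_k}$ and $f(y_k)$. A player can therefore simulate the method, and query the origin once blindness fails or the method stops. By Lemma 8.2, blindness never fails, with probability at least $1/2$. Averaging over the random choices of the method gives the required frame. ■

### 5.3 Choice of the parameters

**Proof of Theorem 2.1, part 1**
We treat the three terms of (7) separately.

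*The term $\omega(D)$.* Let $e$ be the last vector of a random frame of size $N+1$. Take $f(x):=\omega(D)\langle e,x\rangle/D$ and $P_y:=0$. This oracle is valid on $Q$, since $\omega(D)r/D\le\omega(r)$ for $r\le D$. Its answers and the values of $f$ can be simulated in the game of Lemma 8.2. Hence $|\langle e,\hat x\rangle|\le D/4$ with probability at least $1/2$, and the error is then at least $\omega(D)/4$.

*The term $E_0(N)$.* Take $T:=1$, $B:=N$, and $\gamma:=sR/(20B)$. Choose $s$ so that $\Lambda=M$ in (13). The oracle is exact. Lemmas 5.1 and 5.3 give an error of at least $sR/5\ge cE_0(N)$.

*The third term.* We may assume that $\Omega>0$. Choose $r\in(0,D]$ such that $\delta:=\min\{\omega(r),Mr^{m+1}\}$ satisfies $(D/r)^{2/3}\delta\ge\Omega/2$. Put $\sigma:=\delta/r$. Since $\omega$ is a modulus and $\sigma\le Mr^m$,
$$\min\{\delta,\sigma t\}\le\omega(t),\qquad\sigma t\le\max\{\omega(t),Mt^{m+1}\}\qquad\text{for all }t\ge0. \tag{17}$$
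Let $\lambda:=(Mr^{m+1}/\delta)^{2/(3m+1)}\ge1$ and $c_1:=2^{-m-4}(\pi m)^{-m}$. Choose
$$B:=\lfloor\lambda\rfloor,\qquad T:=\lceil N/B\rceil,\qquad s:=c_1\sigma,\qquad\gamma:=c_1\delta/B.$$
Then $d\ge N+1$, $s\le\sigma/8$, $8B\gamma\le\delta$, and $\Lambda\le M/8$. Convexity, (14), (15), and (17) give (4). Inequalities (16) and (17) give (5). The gradient error is at most $\sigma\le\omega(r)/r$.

Consider the quantity
$$Y:=\sigma D\sqrt{\lambda/N}=E_0(N)^{\frac1{3m+1}}\big((D/r)^{2/3}\delta\big)^{\frac{3m}{3m+1}}.$$
It is at least half of the third term of (7). If $N<B$, then
$$Y\le\sigma D\,(\lambda/N)^{(3m+1)/2}=\frac{MDr^m}{N^{(3m+1)/2}}\le E_0(N),$$
and the previous instance suffices. If $N\ge B$, then $T\le4N/\lambda$, and Lemmas 5.1 and 5.3 give an error of at least $cY-\omega(D)$. The larger of this number and $\omega(D)/4$ is at least $cY/5$.

In every case, one of the three instances forces an error of at least $c\,\mathcal E(N)$. ■

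The last instance uses only a modulus of the form (6) lying below $\omega$. Up to $N^{o(1)}$, every modulus is therefore as hard as the hardest two-tolerance oracle that it allows.

## 6 An application to truncated smoothing

Let $D=1$ and $0<\mu\le1$, and consider
$$f(x)=\mu\ln\sum_i\exp\big((\langle a_i,x\rangle+b_i)/\mu\big),\qquad\|a_i\|\le1.$$
Here $L=1/\mu$. At each query $y$, suppose that we discard some terms whose total share of the sum is at most $\theta\le1/2$. We return the gradient of the resulting function $\hat f$.

The gradient weights change by at most $2\theta$ in the 1-norm, so (1) holds with $\sigma=2\theta$. Moreover, $\hat f$ is convex, $\hat f\le f$, and $f(y)-\hat f(y)\le-\mu\ln(1-\theta)$. Thus (2) holds with $\delta=2\mu\theta$. This is the vector analogue of the partial eigenvalue decompositions in [d'A08].

Take $\mu=\epsilon$, for which the exact accelerated method uses $\mathcal O(1/\epsilon)$ calls. Each of the classical conditions $\sigma D=\mathcal O(\epsilon)$ and $N\delta=\mathcal O(\epsilon)$ requires $\theta=\mathcal O(\epsilon)$. By (3), our two-level method keeps the complexity $\mathcal O(1/\epsilon)$ for
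$$\theta=\mathcal O(\epsilon^{2/3}).$$

## 7 Conclusions and outlook

The sensitivity of accelerated methods to approximate subgradients is described by two numbers. The first, $\omega(D)$, is the best attainable accuracy. The second, $\Omega$, is the accuracy at which the rate falls from $N^{-(3m+1)/2}$ to $N^{-1/2}$. The critical Hölder exponent $2/3$ is the same at every order.

Two questions remain open. We do not know whether the subpolynomial factor for general moduli is necessary. Also, for $m\ge2$, our hard oracle perturbs the higher differentials as well as the gradient, as (5) permits. Exact Hessians combined with approximate subgradients might allow a faster rate.

## 8 Appendix: two technical lemmas

Smoothing by a product kernel, with Euclidean derivative bounds that do not depend on the dimension, is used in Appendix D.3 of [LGD+26]. We prove the version needed here.

**Lemma 8.1** *There is a centered random vector $\xi\in[-1,1]^d$, with a density, such that $F(z):=\mathbb E\max_a(z_a+\gamma\xi_a)$ is convex, belongs to $C^{m+1}$, and satisfies*
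$$\max_az_a\le F(z)\le\max_az_a+\gamma,\qquad\|F^{(j)}(z)\|\le(\pi m/\gamma)^{j-1}\quad(1\le j\le m+1).$$
*The partial derivative $\partial_aF(z)$ is the probability that the index $a$ attains the maximum.*

**Proof**
By scaling, we assume that $\gamma=1$. Let $\zeta$ have independent coordinates with density $\chi(t):=m\cos^2(\pi mt/2)$ on $[-1/m,1/m]$. Extended by zero, this density is continuously differentiable, and $\int\chi'^2/\chi=\pi^2m^2$. Let $\xi$ be the sum of $m$ independent copies of $\zeta$. Convexity, the bounds on $F$, and the formula for $\partial_aF$ follow directly.

For a bounded measurable function $\phi$, put $\mathcal S\phi(z):=\mathbb E\,\phi(z+\zeta)$. This function is continuously differentiable, with
$$\partial_w\mathcal S\phi(z)=-\mathbb E\Big[\phi(z+\zeta)\sum_aw_a\frac{\chi'(\zeta_a)}{\chi(\zeta_a)}\Big].$$
The terms of the sum are independent and centered. By the Cauchy–Schwarz inequality,
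$$\|\partial_w\mathcal S\phi\|_\infty\le\pi m\|w\|\,\|\phi\|_\infty.$$
For unit vectors $w_0,\dots,w_j$ with $j\le m$, we have
$$\partial_{w_j}\cdots\partial_{w_0}F=(\partial_{w_j}\mathcal S)\cdots(\partial_{w_1}\mathcal S)\,\mathcal S^{m-j}(\partial_{w_0}\max).$$
Since $|\partial_{w_0}\max|\le1$ almost everywhere, the derivative bounds follow. ■

**Lemma 8.2** *Let $e_1,\dots,e_d$ be a uniformly random orthonormal frame in $\mathbb R^n$. In round $k$, a deterministic player chooses $y_k$ with $\|y_k\|\le R$. The player then learns $e_k$ and $\langle e_j,y_k\rangle$ for all $j$. Given $\tau>0$, if $n$ is large enough in terms of $d$ and $R/\tau$, then with probability at least $1/2$:*
$$|\langle e_j,y_k\rangle|\le\tau\quad\text{for all }1\le k\le j\le d.$$

**Proof**
Let $V_k:=\operatorname{span}\{y_1,e_1,\dots,y_k,e_k\}$. Let $w_k$ be the normalized component of $y_k$ orthogonal to $V_{k-1}$, or zero if this component vanishes. The first $k-1$ rounds determine $V_{k-1}$ and $w_k$.

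Applying to the frame an orthogonal map that fixes $V_{k-1}$ pointwise does not change these rounds. The conditional law of the frame is therefore invariant under such maps, and $\mathbb E\langle e_j,w_k\rangle^2\le1/(n-2d)$. With probability at least $1/2$,
$$\sum_{j,k}\langle e_j,w_k\rangle^2\le\vartheta^2:=\frac{2d^2}{n-2d}.$$
Assume that this event occurs, with $\vartheta<1$. The nonzero vectors $w_k$ are orthonormal. We can write $y_k=a+b$, with $a\in\operatorname{span}\{e_1,\dots,e_{k-1}\}$ and $b\in\operatorname{span}\{w_1,\dots,w_k\}$. From $|\langle a,b\rangle|\le\vartheta\|a\|\|b\|$ we get $\|y_k\|^2\ge(1-\vartheta^2)\|b\|^2$. Hence, for $j\ge k$,
$$|\langle e_j,y_k\rangle|=|\langle e_j,b\rangle|\le\frac{\vartheta R}{\sqrt{1-\vartheta^2}},$$
which is at most $\tau$ for large $n$. ■
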